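# Certified Gains in Personalized Federated Learning Beyond Kernels: A Characterization by Cotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the loss lies in a reproducing kernel Hilbert space (RKHS), an agent can verify that another agent is close to it at a scale far below its own estimation error. Recent methods for learning collaboration weights rely on this effect. We ask which other geometries of the loss have it, and show that the answer is the Banach spaces of finite cotype. Under cotype $q$, we construct weights together with a data-driven bound on their generalization error that is valid for all distributions. With enough similar agents and enough data, this bound is about $d^{-1/(q+2)}$ times the local error, where $d$ is the effective dimension. The exponent is optimal for every $q$. Without finite cotype, there are problems of arbitrarily large effective dimension on which no method can certify more than a constant gain. Least squares regression is one of them. Our main tool is a test for a Gaussian mean in an arbitrary norm, which adds to the observation, with random signs, the shifts that it would otherwise miss.

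## 1 Introduction

In Personalized Federated Learning (PFL), an agent may train on a weighted combination of all agents' empirical risks. Pooling reduces variance and introduces a bias of unknown size. A hospital that replaces its local model by a pooled one would therefore like evidence that the error has decreased. Estimating the bias directly does not provide this evidence, because the estimate is as noisy as local learning itself.

Fermanian, Le Bars and Bellet (2026) assume that the loss belongs to an RKHS. The generalization error is then controlled by a distance between kernel mean embeddings, and in a Hilbert space closeness is easier to test than a mean is to estimate. Their weights reduce the error by a factor of up to about $d^{1/4}$, where $d$ is the effective dimension.

The distance that a loss class actually induces is rarely Hilbertian, and replacing it by a kernel distance can consume the whole gain (Examples 4.5 and 5.2). This raises a question: *for which geometries of the loss can a gain from collaboration be certified from data?* Our answer has four parts.

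- For any norm of cotype $q$, we test a Gaussian mean at $d^{-1/(q+2)}$ times the estimation error, up to a logarithm (Theorem 4.2). Every norm of cotype 2 attains the Hilbert rate, with no extra logarithm.
- We derive collaboration weights with a finite-sample certificate, without knowledge of the covariances or of the similar agents (Theorem 4.3 and Corollary 4.6).
- We show that quadratic losses attain the exponent $1/(q+2)$ for every $q$ (Theorem 5.1).
- We deduce a dichotomy. The worst-case certifiable gain in a Banach space is polynomial in $d$ if the space has finite cotype, and bounded otherwise (Corollary 5.3).

## 2 Preliminaries

**Notations.** We write $\mathcal S_B$ for the simplex of $\mathbb R^B$, $|\cdot|$ for a Euclidean norm, $g$ for a standard Gaussian vector and $\zeta_i$ for independent uniform signs. The constants $c,C>0$, and those implicit in $\asymp$, are absolute and may change between lines.

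### 2.1 Setting and Objective

There are $B\ge2$ agents with independent datasets, and agent 1 is the target. Agent $k$ holds $4n_k$ i.i.d. points from $\mathbb P_k$; the factor 4 is used for sample splitting. We set $n=\min_kn_k$ and $\mathcal R_k(\theta)=\mathbb E_{\mathbb P_k}\ell_\theta(Z)$.

**Assumption 2.1.** There are a real normed space $E$ of dimension $D<\infty$ and a measurable map $\phi:\mathcal Z\to E$ with $\|\phi\|\le1$, such that $\ell_\theta(z)=c_\theta+h_\theta(\phi(z))$ for linear forms $h_\theta$ of norm at most $R_\Theta$.

For Euclidean $E$, this is the RKHS assumption. Let $\mu_k=\mathbb E_{\mathbb P_k}\phi(Z)$, and let $\widehat\mu_k$ and $\widehat{\mathcal R}_k$ be the empirical mean and risk on the last $n_k$ points. For all $\omega\in\mathcal S_B$,
$$\sup_\theta\Big|\sum_k\omega_k\widehat{\mathcal R}_k(\theta)-\mathcal R_1(\theta)\Big|\le R_\Theta\Big\|\sum_k\omega_k\widehat\mu_k-\mu_1\Big\|.\tag{1}$$
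Any class of losses bounded by 1 with finite-dimensional span satisfies the assumption, with equality in (1). It suffices to take the closed symmetric convex hull of the losses as the dual unit ball, and evaluation at $z$ as $\phi(z)$.

**Definition 2.2.** A data-dependent pair $(\widehat\mu,\widehat r)$ is *honest at level $\alpha$* if, for all $\mathbb P_1,\dots,\mathbb P_B$, we have $\|\widehat\mu-\mu_1\|\le\widehat r$ with probability at least $1-\alpha$.

We seek a certificate $\widehat r$ that is always honest, and much smaller than the local error when similar agents exist.

### 2.2 Effective Dimension

Let $K$ be the dual unit ball of $E$. For a centered Gaussian vector $G$, define
$$\varepsilon(G)=\mathbb E\|G\|,\qquad\sigma(G)^2=\sup_{h\in K}\mathbb E\,h(G)^2,\qquad d^e(G)=\frac{\varepsilon(G)^2}{\sigma(G)^2}\quad(G\neq0).$$
The last quantity is the Dvoretzky dimension. In a Hilbert space, it equals $\operatorname{tr}\Sigma/\|\Sigma\|_{op}$ up to a constant, where $\Sigma$ is the covariance of $G$.

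Let $\Sigma_k$ be the covariance of $\phi(Z)$ under $\mathbb P_k$, and let $\Gamma_k\sim\mathcal N(0,\Sigma_k/n_k)$ be independent. We write $\varepsilon_k,\sigma_k,d_k^e$ for the three quantities associated with $\Gamma_k$. For large samples, $\varepsilon_1$ is the order of the local error.

### 2.3 Cotype

A normed space has *cotype* $q\in[2,\infty)$ with constant $C_q$ if every finite family $(x_i)$ satisfies
$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_q\Big(\mathbb E\Big\|\sum_i\zeta_ix_i\Big\|^2\Big)^{1/2}.$$
For $1\le p<\infty$, both $L^p$ and the Schatten class $S_p$ have cotype $\max(p,2)$ (for $S_p$, see Tomczak-Jaegermann, 1974). In particular, total variation and the nuclear norm have cotype 2. In infinite dimension, the supremum and operator norms have no finite cotype.

## 3 Related Work

**Learning collaboration weights.** The closest work is Fermanian et al. (2026). It builds on Blanchard et al. (2024), who aggregate Hilbert-valued means either by testing which are close or by minimizing an upper confidence bound. For general losses, Ben-David et al. (2010) and Konstantinov and Lampert (2019) balance estimated discrepancies against a complexity term. Our objective has that form, but their plug-in discrepancies carry an error of the order of the local error.

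**Testing and confidence sets.** Separation rates are known for $\ell_p$ norms (Ingster and Suslina, 2003) and for Hilbert norms with unknown covariance (Blanchard and Fermanian, 2023). Canonne et al. (2022) and Kania et al. (2025) treat null hypotheses that are balls, notably in $\ell_1$. Testing rates limit honest confidence sets, which can adapt in $L^2$ but generally cannot in pointwise or supremum loss (Li, 1989; Low, 1997; Cai and Low, 2006).

Recent work considers orthosymmetric constraints (Jia and Polyanskiy, 2025), arbitrary sets of shift directions (Abdalla et al., 2026) and classes of distinguishers (Bun et al., 2026). We know of no earlier characterization by cotype, or determination of the optimal exponent under cotype $q$.

**Banach space techniques.** Our greedy construction is in the spirit of Pisier's (1975) renorming argument. Lemma A.1 adapts the polynomial argument behind Pisier's logarithmic bound on the $K$-convexity constant (Pisier, 1989), and is related to his theorem on the cotype of quotients (Pisier, 1982). Our lower bound uses the standard second-moment computation for spiked covariances, as in Berthet and Rigollet (2013).

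## 4 Certified Collaboration Under Finite Cotype

In this section, $E$ has cotype $q$ with known constant $C_q$, and
$$L(d)=1+\frac{q-2}{q+2}\log d.$$
The algorithms use a small absolute constant $c_0$ and a large one $C_0$. Proofs are in Appendix C.

### 4.1 Bounding a Discrepancy Below the Noise Level

Suppose that we observe $X=x+G$, where the law of $G$ is known, and want an upper bound on $\|x\|$. The natural statistic $\|X\|-\mathbb E\|G\|$ can fail. Take white noise and the norm $\max(|y|,|t|)$ on $\mathbb R^{D-1}\times\mathbb R$. This norm is within $\sqrt2$ of a Euclidean norm, yet the statistic misses a shift of $\sqrt D/2$ in the last coordinate.

We make two changes. First, we keep only the linear forms of small variance:
$$\|x\|_s=\max_{h\in K_s}h(x),\qquad K_s=\{h\in K:\mathbb E\,h(G)^2\le s^2\}.$$
Second, whenever a large shift barely changes the mean of the statistic, we add that shift to the noise with a random sign. Cotype prevents this from happening too often, so eventually every large shift is visible.

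**Lemma 4.1.** Let $\delta,s>0$, $\bar\varepsilon=\varepsilon(G)+\delta$, $p=\lceil\log_2(2+\sigma(G)/s)\rceil$ and
$$\rho=12\,p\,C_q\,\bar\varepsilon^{\,1-1/q}\delta^{1/q}+3\,\frac{\sigma(G)}{s}\sqrt{\bar\varepsilon\delta}.\tag{2}$$
There is a finite family $(x_i)$ such that $T(y)=\mathbb E_\zeta\|y+\sum_i\zeta_ix_i\|_s$ satisfies
$$\mathbb E\,T(G+x)\ge\mathbb E\,T(G)+\delta\qquad\text{whenever }\|x\|>\rho.$$

Algorithm 1 applies this statistic at increasing scales.

> **Algorithm 1: Upper confidence bound for a norm**
>
> **Input:** law of $G$, observation $X$, $u\ge1$, slack $\eta\ge0$.
>
> **Set** $v=\sqrt u\,\sigma(G)+\eta$, $\;w=\varepsilon(G)+v$ and $\delta_0=w(v/w)^{2q/(q+2)}+\eta$.
>
> **For** $j=0,1,\dots$:
> 1. Set $\delta_j=2^j\delta_0$ and $s_j=c_0\delta_j/\sqrt{2^ju}$.
> 2. Obtain $T_j$ and $\rho_j$ from Lemma 4.1 with $(\delta_j,s_j)$.
> 3. If $T_j(X)\le\mathbb E\,T_j(G)+\delta_j/2$, **return** $U=\rho_j$.

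**Theorem 4.2.** Let $\varepsilon=\varepsilon(G)$, $d=d^e(G)$ and $1\le u\le d$. For any $x\in E$, run Algorithm 1 on $X=x+G$ with $\eta=0$. With probability at least $1-e^{-u}$,
$$\|x\|\le U\le C\,C_qL(d)\Big[\varepsilon\Big(\frac ud\Big)^{\frac1{q+2}}+\varepsilon^{1-\frac1q}\|x\|^{\frac1q}+\|x\|\Big].$$

For white noise and constant $u$, this recovers the separation rate $D^{1/4}$ in $\ell_2^D$. In $\ell_1^D$ it gives $D^{3/4}+\sqrt{D\|x\|}$ for $\|x\|\le D$. This is the tolerant testing rate that Kania et al. (2025, Theorem 3.1) show to be optimal up to logarithms.

### 4.2 Learning the Mixture Weights

We now return to unknown, non-Gaussian distributions. For $\alpha\in(0,1)$, let
$$u=\log(2B/\alpha),\qquad\tau=D(u+\log n)/n.$$

> **Algorithm 2: Certified aggregation**
>
> **Local summaries:** each agent $k$ sends two objects to agent 1.
> - From its first $2n_k$ points, $\widehat\Sigma_k=\frac1{2n_k}\sum_{i\le n_k}\big(\phi(Z^{(k)}_{2i})-\phi(Z^{(k)}_{2i-1})\big)^{\otimes2}$.
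> - From its next $n_k$ points, the empirical mean $\widetilde\mu_k$.
>
> **Noise model:** let $\widehat\Gamma_k\sim\mathcal N(0,\widehat\Sigma_k/n_k)$ be independent.
>
> **Discrepancy bounds:** set $U_1=0$. For $k\ge2$, obtain $U_k$ from Algorithm 1 with $G=\widehat\Gamma_k-\widehat\Gamma_1$, $X=\widetilde\mu_k-\widetilde\mu_1$ and $\eta=C_0\tau$.
>
> **Weights:** let $\widehat\omega$ minimize over $\mathcal S_B$ the convex function
> $$F(\omega)=\mathbb E_{\widehat\Gamma}\Big\|\sum_k\omega_k\widehat\Gamma_k\Big\|+\sum_k\omega_k\Big(U_k+C_0\sqrt u\,\sigma(\widehat\Gamma_k)+C_0\tau\Big).$$
>
> **Output:** $\widehat\omega$ and $\widehat r=F(\widehat\omega)$.

For a set $V\ni1$ of agents with nonzero covariances, define
$$n_V=\sum_{k\in V}n_k,\quad\Delta_V=\max_{k\in V}\|\mu_k-\mu_1\|,\quad\varepsilon_V=\max_{k\in V}\varepsilon_k,\quad d_V=\min_{k\in V}d_k^e,\quad L_V=\max_{k\in V}L(d_k^e).$$

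**Theorem 4.3.** For all $\mathbb P_1,\dots,\mathbb P_B$, with probability at least $1-\alpha$,
$$\Big\|\sum_k\widehat\omega_k\widehat\mu_k-\mu_1\Big\|\le\widehat r\le\varepsilon_1+C(\sqrt u\,\sigma_1+\tau).\tag{3}$$
On the same event, every such $V$ with $u\le d_V$ and $\Delta_V+\tau\le\varepsilon_V$ satisfies
$$\widehat r\le\mathbb E\Big\|\sum_{k\in V}\frac{n_k}{n_V}\Gamma_k\Big\|+C\,C_qL_V\,\varepsilon_V\bigg[\Big(\frac u{d_V}\Big)^{\frac1{q+2}}+\Big(\frac{\Delta_V+\tau}{\varepsilon_V}\Big)^{\frac1q}\bigg].\tag{4}$$

**Discussion.** By (3), the certificate is honest and exceeds $\varepsilon_1$ only by deviation terms. The first term of (4) is the noise of an oracle that pools $V$. The second is the price of finding and verifying $V$. Nothing is assumed about the distributions of the other agents.

In a Hilbert space, the risk bound of Fermanian et al. (2026) is linear in $\Delta_V$ and does not involve $D$, so it remains preferable there. Under cotype 2 alone, the $\ell_1$ example above shows that pairwise tests must pay the square root of the discrepancy.

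**Example 4.4 (Identical agents).** Suppose that all $n_k=n$ and that the agents in $V$ have distribution $\mathbb P_1$. If $u\le d_1^e$ and $\tau\le\varepsilon_1$, then
$$\frac{\widehat r}{\varepsilon_1}\le\frac1{\sqrt{|V|}}+C\,C_qL(d_1^e)\bigg[\Big(\frac u{d_1^e}\Big)^{\frac1{q+2}}+\Big(\frac\tau{\varepsilon_1}\Big)^{\frac1q}\bigg].$$
The last term vanishes as $n\to\infty$, since $\varepsilon_1$ is proportional to $n^{-1/2}$.

**Example 4.5 (No kernel gives a gain).** Fix $q>4$. Let $E=\ell_q^D$ and $\phi(z)=D^{-1/q}z$, with $Z$ uniform on $\{\pm1\}^D$, and take the losses $h\circ\phi$ for $h\in K$. Then $\varepsilon_1\le\sqrt{q/n_1}$ and $d_1^e\ge cD^{2/q}$, so Example 4.4 certifies a gain polynomial in $D$.

Now take any kernel whose RKHS contains these losses, up to constants, with norm at most $R$. Let $\Sigma$ be its covariance operator and let $f_i$ represent the $i$-th coordinate loss. The vectors $e_i=D^{1/q}\Sigma^{1/2}f_i$ are orthonormal, and $D^{-1/q}=\langle f_i,\Sigma^{1/2}e_i\rangle\le R\|\Sigma^{1/2}e_i\|$. Hence
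$$R\big(\operatorname{tr}\Sigma\,\|\Sigma\|_{op}\big)^{1/4}n_1^{-1/2}\ge D^{1/4-1/q}\,n_1^{-1/2}.$$
The excess risk bound of Fermanian et al. (2026) is at least of the order of the left side. For every kernel, it is therefore polynomially larger than the local error.

### 4.3 Controlling the Excess Risk

**Corollary 4.6.** Let $\widehat\theta$ minimize $\sum_k\widehat\omega_k\widehat{\mathcal R}_k$. On the event of Theorem 4.3,
$$\mathcal R_1(\widehat\theta)-\inf_\theta\mathcal R_1(\theta)\le2R_\Theta\,\widehat r.$$

This follows by applying (1) at $\widehat\theta$ and at any competitor. Agent 1 knows the right side before training starts.

## 5 Limits of Certification

In this section, $\alpha=1/10$ and all $n_k=n$.

### 5.1 Optimality of the Exponent

Let $\mathcal Z=\{\pm1\}^m$ with $m\ge2$, and let $\phi(z)=zz^\top/m$. Let $E$ be the symmetric matrices with the Schatten $q$-norm, so that the losses are quadratic forms. For $q<\infty$, the cotype $q$ constant is bounded independently of $m$.

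**Theorem 5.1.** Let $q\in[2,\infty]$, and let $B$ and $n$ be arbitrary. When all agents have the uniform distribution, $d_1^e\asymp m^{1+2/q}$, and every honest pair satisfies
$$\widehat r\ge c\,\varepsilon_1\,(d_1^e)^{-1/(q+2)}$$
with probability at least $0.7$. For $q=\infty$, the bound reads $\widehat r\ge c\,\varepsilon_1$.

The theorem covers all estimators, including those that see the raw data. For finite $q$, it matches Example 4.4 up to logarithms.

**Example 5.2 (Linear regression).** Write $z=(x,y)$ and take the losses $(\langle a,x\rangle-y)^2/m$ with $|a|\le1$. The norm they induce on symmetric matrices is the operator norm up to absolute constants, as one sees by evaluating at $0$, $a$ and $-a$. By the case $q=\infty$, no honest bound on the uniform error of the risk improves on $\varepsilon_1\asymp(nm)^{-1/2}$ by more than a constant.

The kernel $\langle z,z'\rangle^2/m^2$ corresponds to $q=2$. In its norm the local error is of order $n^{-1/2}$, and collaboration reduces it to about $(nm)^{-1/2}$. This gain only recovers what was lost by changing the norm.

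### 5.2 The Characterization

Let $\mathcal X$ be an infinite-dimensional Banach space. Consider a feature map $\phi$ into the unit ball of a finite-dimensional subspace, and a distribution $\mathbb P$ with nonzero covariance. Define
$$\gamma(\phi,\mathbb P)=\inf_{B\ge2}\;\limsup_{n\to\infty}\;\inf_{(\widehat\mu,\widehat r)\text{ honest}}\frac{\operatorname{median}(\widehat r)}{\varepsilon_1},$$
where the median is computed when all agents have distribution $\mathbb P$. Let $\gamma_{\mathcal X}(d)$ be the supremum of $\gamma(\phi,\mathbb P)$ over pairs of effective dimension at least $d$.

**Corollary 5.3.** We have $\gamma_{\mathcal X}(d)\to0$ as $d\to\infty$ if and only if $\mathcal X$ has finite cotype. More precisely:

1. If $\mathcal X$ has cotype $q$, then $\gamma_{\mathcal X}(d)=O\big(d^{-1/(q+2)}\log^{5/4}d\big)$.
2. For $\mathcal X=S_q$ with $2\le q<\infty$, $\gamma_{\mathcal X}(d)\ge c\,d^{-1/(q+2)}$ for all $d\ge1$.
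3. If $\mathcal X$ has no finite cotype, then $\gamma_{\mathcal X}(d)\ge c$ for all $d$.

**Remark 5.4 (Uncertified gains).** These lower bounds concern certificates. The error itself can be reduced in any norm by the minimum distance method of Yatracos (1985).

Take as candidates the averages $\widehat\mu_S$ over sets $S$ of $b$ agents other than agent 1. Let $H\subset K$ contain a norming functional for each difference of two candidates, and let $\widehat S$ minimize $\max_{h\in H}|h(\widehat\mu_S-\widehat\mu_1)|$. The triangle inequality gives
$$\|\widehat\mu_{\widehat S}-\mu_1\|\le3\min_S\|\widehat\mu_S-\mu_1\|+2\max_{h\in H}|h(\widehat\mu_1-\mu_1)|.$$
The set $H$ is independent of $\widehat\mu_1$ and has at most $B^{2b}$ elements. By Bernstein's inequality, the last term is at most $C(\sigma_1\sqrt{bu}+bu/n)$ with probability $1-\alpha$. In Example 5.2, an agent can thus gain a large factor and be unable to verify it.

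## 6 Conclusion

Finite cotype is the exact condition on a Banach space under which a large effective dimension always makes closeness easier to test than means are to estimate. It therefore determines when a gain from collaboration can always be certified, and $1/(q+2)$ is the optimal exponent. These are worst-case statements, and a particular space or distribution may allow more.

Three questions remain. We do not know whether the factor $L(d)$ and the power $\Delta_V^{1/q}$ are necessary for $q>2$. Our sample size requirement depends on $D$, which may be avoidable for smooth norms. Finally, Lemma 4.1 involves maximizing a norm over a convex set, and we make no claim of polynomial running time.

## Appendix A: Cotype and the localized norm

Write $G=Ag$, where $A$ maps a Euclidean space to $E$ and has operator norm $\sigma=\sigma(G)$. Then $K_s=\{h\in K:|A^*h|\le s\}$, and the minimax theorem gives
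$$\|x\|_s=\min_a\big\{\|x-Aa\|+s|a|\big\}.\tag{5}$$
In particular, $\|x\|_s\le\|x\|$ and $\|Aa\|_s\le s|a|$.

**Lemma A.1.** Let $x_1,\dots,x_N\in E$, $\Lambda^2=\mathbb E\|\sum_i\zeta_ix_i\|_s^2$ and $p=\lceil\log_2(2+\sigma/s)\rceil$. Then
$$\frac1N\sum_i\|x_i\|\le\Big(4pC_qN^{-1/q}+\frac\sigma sN^{-1/2}\Big)\Lambda.$$

*Proof.* Using (5) for each $\zeta\in\{\pm1\}^N$, write
$$\sum_i\zeta_ix_i=y(\zeta)+Aa(\zeta),\qquad\|y\|_{L^2(E)}\le\Lambda,\quad\|a\|_{L^2}\le\Lambda/s.$$
Let $y_j$ and $a_j$ be the parts of degree $j$ in the Walsh expansions of $y$ and $a$. The left side has degree 1, so $y_j=-Aa_j$ for $j\ne1$.

For $|t|\le1$, the function $\sum_jt^jy_j(\zeta)$ is the average of $y(\zeta_1\zeta_1',\dots,\zeta_N\zeta_N')$ over independent signs $\zeta_i'$ of mean $t$. Its $L^2(E)$ norm is thus at most $\Lambda$. For $|t|\le1/2$, orthogonality of the $a_j$ gives
$$\Big\|\sum_{j>p}t^jy_j\Big\|_{L^2(E)}\le\sigma\Big\|\sum_{j>p}t^ja_j\Big\|_{L^2}\le\sigma2^{-p}\frac\Lambda s\le\Lambda.$$
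Hence the polynomial $\sum_{j\le p}t^jy_j$ has norm at most $2\Lambda$ on $[-1/2,1/2]$.

By Bernstein's inequality for polynomials, a real polynomial $Q$ of degree at most $p$ satisfies $|Q'(0)|\le2p\max_{|t|\le1/2}|Q(t)|$. Composing with a norming functional of $y_1$ in $L^2(E)$, we obtain $\|y_1\|_{L^2(E)}\le4p\Lambda$.

Now $y_1=\sum_i\zeta_i(x_i-Ab_i)$, where $b_i=\mathbb E[\zeta_ia(\zeta)]$ and $\sum_i|b_i|^2\le\Lambda^2/s^2$. Cotype and Hölder's inequality give
$$\frac1N\sum_i\|x_i-Ab_i\|\le4pC_q\Lambda N^{-1/q},\qquad\frac1N\sum_i\|Ab_i\|\le\frac{\sigma\Lambda}{s\sqrt N}.$$
Adding these bounds concludes the proof. ∎

## Appendix B: Gaussian approximation results

By John's theorem, we identify $E$ with $\mathbb R^D$ so that $|x|\le\|x\|\le\sqrt D\,|x|$. Then $|h|\le\sqrt D$ for all $h\in K$. We use three published results, in which $y\ge1$.

**(Zhai, 2018, Theorem 1.1.)** Consider $N$ centered i.i.d. vectors in $\mathbb R^D$ of Euclidean norm at most $\beta$. Their sum divided by $\sqrt N$ is within $\mathcal W_2$ distance $5\sqrt D\beta(1+\log N)/\sqrt N$ of the Gaussian with the same covariance.

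**(Pinelis, 1994.)** Consider $N$ i.i.d. Hilbert-valued variables with $\|W_i\|\le b$ and $\mathbb E\|W_i\|^2\le\nu$. With probability at least $1-e^{-y}$, their average is within $C(\sqrt{\nu y/N}+by/N)$ of its mean.

**(Talagrand, 1996, Theorem 1.4.)** Let $S=\sup_\psi\sum_i\psi(Y_i)$, for independent $Y_i$ and a countable class with $|\psi|\le b$. Let $\nu=\mathbb E\sup_\psi\sum_i\psi(Y_i)^2$. With probability at least $1-e^{-y}$, $|S-\mathbb ES|\le C(\sqrt{\nu y}+by)$.

The last result also holds with bounded offsets $c_\psi$ inside the supremum. Indeed, append $M$ deterministic variables that each contribute $c_\psi/M$. Their effect on $b$ and $\nu$ vanishes as $M\to\infty$.

**Lemma B.1.** Let $Y_1,\dots,Y_N$ be i.i.d. with $|Y_i|\le2$ and $\mathbb EY_iY_i^\top=\Sigma$, and let $\Sigma'=\frac1N\sum_iY_iY_i^\top$. For $y\ge1$, with probability at least $1-e^{-y}$,
$$\|\Sigma'^{1/2}-\Sigma^{1/2}\|_{HS}\le C\sqrt{Dy/N}.$$
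By integration, the second moment of the left side is at most $CD/N$.

*Proof.* Positive definite matrices $M,M'$ satisfy
$$\|M'^{1/2}-M^{1/2}\|_{HS}\le\|(M'-M)M^{-1/2}\|_{HS}.$$
To see this, compute entries between the eigenbases of $M'$ and $M$, and use $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$.

Take $M=\Sigma+\lambda I$ and $M'=\Sigma'+\lambda I$ with $\lambda=y/N$. The matrices $W_i=Y_iY_i^\top M^{-1/2}$ satisfy $\|W_i\|_{HS}\le4/\sqrt\lambda$ and $\mathbb E\|W_i\|_{HS}^2\le4D$. Pinelis' inequality bounds the right side by $C\sqrt{Dy/N}$. Finally, adding $\lambda I$ moves each square root by at most $\sqrt{D\lambda}$. ∎

Let $A_k=(\Sigma_k/n_k)^{1/2}$ and $\widehat A_k=(\widehat\Sigma_k/n_k)^{1/2}$. Lemma B.1 gives an event $\Omega$ of probability at least $1-Be^{-u}$ on which $\|\widehat A_k-A_k\|_{HS}\le C\sqrt{Du}/n$ for all $k$. On $\Omega$,
$$\mathbb E_g\|(\widehat A_k-A_k)g\|\le C\tau,\qquad\sup_{h\in K}|(\widehat A_k-A_k)h|\le C\tau/\sqrt u.\tag{6}$$

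**Lemma B.2.** Fix a realization of $(\widehat\Sigma_k)$ in $\Omega$. Let $\xi_k$ be the error of an empirical mean of $n_k$ fresh points of agent $k$. Let $f$ be a supremum of affine functions with bounded offsets and with linear parts in $H\subset K$. If $\sum_k|\lambda_k|\le2$ and $y\ge u$, then with probability at least $1-e^{-y}$,
$$\Big|f\Big(\sum_k\lambda_k\xi_k\Big)-\mathbb Ef\Big(\sum_k\lambda_k\widehat\Gamma_k\Big)\Big|\le C\sqrt y\sum_k|\lambda_k|\sup_{h\in H}|\widehat A_kh|+C\,\frac{y\tau}u.$$

*Proof.* Zhai's theorem with $\beta=2$ gives couplings such that
$$\mathbb E\|\xi_k-\Gamma_k\|\le10D(1+\log n_k)/n_k\le10\tau.$$
The function $f$ is 1-Lipschitz. Together with (6), this shows that $\mathbb Ef(\sum_k\lambda_k\xi_k)$ and $\mathbb Ef(\sum_k\lambda_k\widehat\Gamma_k)$ differ by at most $C\tau$.

By separability, the supremum defining $f$ may be taken countable. Apply Talagrand's inequality to the vectors $\lambda_k(\phi(Z_i^{(k)})-\mu_k)/n_k$, with $b=4/n$. We have $\nu\le\sum_k\lambda_k^2\nu_k$, where
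$$\nu_k=\mathbb E\sup_{h\in H}\frac1{n_k^2}\sum_ih\big(\phi(Z_i^{(k)})-\mu_k\big)^2.$$
The moment bound of Lemma B.1, followed by (6), gives
$$\sqrt{\nu_k}\le\sup_{h\in H}|A_kh|+CD/n\le\sup_{h\in H}|\widehat A_kh|+C\tau/\sqrt u.$$
It remains to note that $\tau$, $\tau\sqrt{y/u}$ and $y/n$ are all at most $y\tau/u$. ∎

## Appendix C: Proofs

### C.1 Proof of Lemma 4.1

Start with the empty family. While some $x$ satisfies $\|x\|>\rho$ and $\mathbb ET(G+x)<\mathbb ET(G)+\delta$, append it. Such $x$ form an open set, so the choice can be made measurably from a fixed dense sequence.

The vector $G+\sum_i\zeta_ix_i$ is symmetric, so $\mathbb ET(G+x)=\mathbb ET(G-x)$. Appending $x$ therefore increases $\mathbb ET(G)$ by less than $\delta$.

Suppose that $N=\lceil\bar\varepsilon/\delta\rceil$ vectors have been appended. By Jensen's inequality,
$$\mathbb E\Big\|\sum_i\zeta_ix_i\Big\|_s\le\mathbb E\Big\|G+\sum_i\zeta_ix_i\Big\|_s\le\varepsilon(G)+N\delta\le2\bar\varepsilon.$$
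In any normed space, the $L^2$ norm of a Rademacher sum is at most $\sqrt2$ times its $L^1$ norm (Latała and Oleszkiewicz, 1994). Thus $\Lambda\le3\bar\varepsilon$ in Lemma A.1. As $N\ge\bar\varepsilon/\delta$, that lemma gives $\frac1N\sum_i\|x_i\|\le\rho$, a contradiction. The construction therefore stops earlier, and the final $T$ has the required property. ∎

### C.2 Proof of Theorem 4.2

We first isolate the deterministic part of the argument.

**Lemma C.1.** In Algorithm 1, suppose that $v>0$ and
$$|T_j(X)-\mathbb ET_j(G+x)|\le\delta_j/4\qquad\text{for all }j\ge0.\tag{7}$$
Then
$$\|x\|\le U\le C\,C_qL(w/v)\Big[w^{\frac q{q+2}}v^{\frac2{q+2}}+w^{1-\frac1q}(\|x\|+\eta)^{\frac1q}+\|x\|\Big].$$

*Proof.* If $\|x\|>\rho_j$, Lemma 4.1 and (7) give $T_j(X)\ge\mathbb ET_j(G)+3\delta_j/4$, and the algorithm does not stop at step $j$. Hence $\|x\|\le U$.

Each $T_j$ is 1-Lipschitz, so the stopping condition holds once $\delta_j\ge4\|x\|$. Put $t=v/w\le1$. At the stopping step $j$,
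$$\delta_j\le\max(\delta_0,8\|x\|)\le wt^{2q/(q+2)}+\eta+8\|x\|.\tag{8}$$
By the definitions of $s_j$ and $\delta_0$,
$$\frac{\sigma(G)}{s_j}\le\frac v{c_0\sqrt{\delta_0\delta_j}}\le\frac1{c_0}\,t^{-(q-2)/(q+2)}.$$
So $p\le CL(w/v)$, and the first term of (2) is at most $C\,C_qL(w/v)\big(w^{1-1/q}\delta_j^{1/q}+\delta_j\big)$. The second term is at most
$$Cv\sqrt{\frac{w+\delta_j}{\delta_0}}\le Ct^{2/(q+2)}\sqrt{w(w+\delta_j)}\le C\big(wt^{2/(q+2)}+\delta_j\big).$$
Insert (8), and use $\eta\le v\le wt^{2/(q+2)}=w^{q/(q+2)}v^{2/(q+2)}$. ∎

We now prove the theorem. By (5), the map $g\mapsto T_j(x+Ag)$ is $s_j$-Lipschitz. By Gaussian concentration, (7) fails at step $j$ with probability at most $2\exp(-2^ju/(32c_0^2))$. For $c_0\le1/10$, these probabilities sum to at most $e^{-u}$.

Lemma C.1 then applies with $v=\varepsilon\sqrt{u/d}$, $w\le2\varepsilon$ and $w/v\le2\sqrt d$. ∎

### C.3 Proof of Theorem 4.3

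We condition on the first $2n_k$ points of every agent and work on $\Omega$.

**Discrepancy bounds.** Fix $k\ge2$ and $j\ge0$, and let $x=\mu_k-\mu_1$. We can write
$$T_j(x+z)=\sup_{(h_\zeta)}\Big\{(\mathbb E_\zeta h_\zeta)(z)+\mathbb E_\zeta\,h_\zeta\Big(x+\sum_i\zeta_ix_i\Big)\Big\},$$
where $(h_\zeta)$ ranges over families in $K_{s_j}$. By convexity, the linear parts lie in $H=K_{s_j}$. On this set, $|\widehat A_kh|^2+|\widehat A_1h|^2\le s_j^2$.

Apply Lemma B.2 with $\lambda_k=1$, $\lambda_1=-1$ and $y=2^{j+1}u$. The left side of (7) is then at most $C(c_0\delta_j+2^j\tau)$. Since $\delta_j\ge2^jC_0\tau$, this is at most $\delta_j/4$ for $c_0$ small and $C_0$ large. The failure probabilities sum over $j$ to at most $e^{-u}$. Thus Lemma C.1 applies to every $U_k$, except with probability $(B-1)e^{-u}$.

**Honesty.** The weights do not depend on the last $n_k$ points. Condition on all earlier points, and apply Lemma B.2 with $f=\|\cdot\|$, $\lambda=\widehat\omega$ and $y=u$. Except with probability $e^{-u}$,
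$$\Big\|\sum_k\widehat\omega_k(\widehat\mu_k-\mu_k)\Big\|\le\mathbb E_{\widehat\Gamma}\Big\|\sum_k\widehat\omega_k\widehat\Gamma_k\Big\|+C_0\sum_k\widehat\omega_k\big(\sqrt u\,\sigma(\widehat\Gamma_k)+\tau\big).$$
The bias satisfies $\|\sum_k\widehat\omega_k(\mu_k-\mu_1)\|\le\sum_k\widehat\omega_kU_k$. Adding the two bounds proves the first inequality of (3). Including $\Omega$, the total failure probability is at most $2Be^{-u}=\alpha$.

**Size of the certificate.** By (6) and the definition of $\widehat\omega$, every $\omega\in\mathcal S_B$ satisfies
$$\widehat r\le\mathbb E\Big\|\sum_k\omega_k\Gamma_k\Big\|+\sum_k\omega_k\big(U_k+C\sqrt u\,\sigma_k+C\tau\big).\tag{9}$$
Taking $\omega_1=1$ completes the proof of (3).

For (4), take $\omega_k=n_k/n_V$ on $V$. For $k\in V$ we have $\sigma_k\le\varepsilon_V/\sqrt{d_V}$. By (6) and the conditions on $V$, the parameters used to compute $U_k$ satisfy
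$$v\le C\varepsilon_V\big(\sqrt{u/d_V}+\tau/\varepsilon_V\big),\qquad w\le C\varepsilon_V.$$
For $C_0$ large, (6) also gives $v\ge\max(\sigma_1,\sigma_k)+\tau$ and $\varepsilon(G)\le\varepsilon_1+\varepsilon_k+C\tau$. Hence $w/v\le C+\sqrt{d_1^e}+\sqrt{d_k^e}$, and $L(w/v)\le CL_V$.

Since $2/(q+2)\ge1/q$ and $\Delta_V+\tau\le\varepsilon_V$, Lemma C.1 bounds $U_k$ by the second term of (4). That term also dominates $\sqrt u\,\sigma_k+\tau$. Substituting into (9) concludes the proof. ∎

### C.4 Proof of Theorem 5.1

**Effective dimension.** Under the uniform distribution $\mathbb P_0$, we have $\Gamma_1=W/(m\sqrt n)$. Here $W$ is symmetric, with zero diagonal and independent standard Gaussian entries above it. For Schatten norms,
$$m^{1/q-1/2}\|W\|_2\le\|W\|_q\le m^{1/q}\|W\|_\infty.$$
Since $\mathbb E\|W\|_2\ge cm$ and $\mathbb E\|W\|_\infty\le C\sqrt m$, we get $\mathbb E\|W\|_q\asymp m^{1/2+1/q}$.

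A matrix $H$ in the dual unit ball has $\|H\|_2\le1$, so $\operatorname{tr}(HW)$ has variance at most 2. The linear form $W\mapsto W_{12}$ has norm at most 1 and variance 1. Therefore
$$\varepsilon_1\asymp\frac{m^{1/q}}{\sqrt{nm}},\qquad d_1^e\asymp m^{1+2/q},\qquad\varepsilon_1(d_1^e)^{-1/(q+2)}\asymp\frac1{\sqrt{nm}}.$$

**Undetectable alternatives.** Let $t^2=1/(8\sqrt{nm})$ and $r=t^2/4$. For $\beta\in\{\pm1\}^m$, let $\mathbb P_\beta$ have the following density with respect to $\mathbb P_0$:
$$p_\beta(z)=\frac12\prod_i(1+t\beta_iz_i)+\frac12\prod_i(1-t\beta_iz_i).$$
Its embedding satisfies $\mu_\beta-\mu_0=t^2(\beta\beta^\top-I)/m$, so $\|\mu_\beta-\mu_0\|\ge t^2(m-1)/m\ge2r$. Moreover,
$$\mathbb E_0[p_\beta p_{\beta'}]=\frac12\sum_\pm\prod_i(1\pm t^2\beta_i\beta_i')\le\cosh\big(t^2\langle\beta,\beta'\rangle\big)\le e^{t^4\langle\beta,\beta'\rangle^2/2}.$$
Draw $\beta$ uniformly and give agent 1 the distribution $\mathbb P_\beta$, leaving the other agents at $\mathbb P_0$. Agent 1 has $4n$ points, and $\langle\beta,\beta'\rangle$ is sub-Gaussian with variance proxy $m$. The $\chi^2$ divergence of this mixture from the all-uniform model thus satisfies
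$$1+\chi^2\le\mathbb E\,e^{2nt^4\langle\beta,\beta'\rangle^2}\le(1-4nmt^4)^{-1/2}=(15/16)^{-1/2}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<0.1$.

**Conclusion.** Consider the event $\mathcal A=\{\|\widehat\mu-\mu_0\|\le\widehat r<r\}$. On $\mathcal A$, we have $\|\widehat\mu-\mu_\beta\|>\widehat r$ for every $\beta$. By honesty, $\mathcal A$ has probability at most $0.1$ under the mixture, hence at most $0.2$ under the all-uniform model. Honesty in the latter model then gives $\Pr(\widehat r<r)\le0.3$. ∎

### C.5 Proof of Corollary 5.3

For item 1, subspaces of $\mathcal X$ inherit its cotype constant. Apply Example 4.4 with $|V|=B=\lceil d_1^e\rceil$ and let $n\to\infty$. For large $d_1^e$, this gives
$$\gamma(\phi,\mathbb P)\le C\,C_q\,(d_1^e)^{-1/(q+2)}\log^{5/4}d_1^e,$$
and the right side is eventually decreasing in $d_1^e$.

For item 2, apply Theorem 5.1 with $m$ chosen so that $d\le d_1^e\le Cd$.

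For item 3, we use the theorem of Maurey and Pisier (1976): a Banach space without finite cotype contains a 2-isomorphic copy of $\ell_\infty^N$ for every $N$. Every finite-dimensional space embeds 2-isomorphically in some $\ell_\infty^N$, through a $1/2$-net of its dual sphere. There is thus a linear map $J$ from the symmetric $m\times m$ matrices to $\mathcal X$ with
$$\tfrac14\|x\|_{op}\le\|Jx\|\le\|x\|_{op}.$$
Repeat the proof of Theorem 5.1 with $q=\infty$ and the feature map $J\circ\phi$. The values of $\varepsilon_1$ and $\sigma_1$, and the separation, change by factors of at most 4. Hence $d_1^e\asymp m$ and $\gamma(J\circ\phi,\mathbb P_0)\ge c$. Since $m$ is arbitrary, the claim follows. ∎
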